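# Searching for Anomalies in Hierarchical Data Streams Without a Normal Model: A Square-Root Law for Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the search for one anomalous process among $M$, using samples from the nodes of a binary aggregation tree, when neither the anomalous nor the normal distributions are known. Samples are $w$-bit numbers, the two distributions on each level are at Kolmogorov-Smirnov (KS) distance at least a known $\Delta$, and the searcher has $S$ bits of memory. We prove that error probability $\epsilon$ requires $\Omega(\Delta^{-2}(1+w/S^2)\log(M/\epsilon))$ samples. We give a strategy that attains this bound within a factor polylogarithmic in $w/\Delta$, provided that $S$ exceeds a constant times $\log^2(w/\Delta)+\log M+\log\log(1/\epsilon)$. With $\sqrt w\,\mathrm{polylog}(w/\Delta)$ further bits, it attains the unconstrained order $\Delta^{-2}\log(M/\epsilon)$ whenever $\Delta^{-2}\ge\log^{23}(w/\Delta)$. Corresponding bounds follow for streaming two-sample KS testing.**

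***Index Terms*—Anomaly detection, hierarchical search, limited memory, two-sample testing.**

## I. Introduction

Aggregating data streams along a tree allows a monitor to locate a misbehaving flow or sensor while probing few of them. Gafni, Cohen and Zhao [1] showed that this requires no model of the anomaly. Their TASKS strategy compares a stored batch of samples with the known normal distribution through the Kolmogorov-Smirnov (KS) statistic, and its sample complexity is logarithmic in the number of processes.

We ask what the knowledge of the normal distribution is worth. With unlimited memory it saves only a constant factor, since other nodes on the same level supply reference samples. Those samples, however, have to be remembered. We show that, with $w$-bit samples and $S$ bits of memory, the missing model multiplies the sample complexity by $1+w/S^2$, up to polylogarithmic factors and above a logarithmic-size memory floor stated in Theorem 1. The critical memory is therefore about $\sqrt w$ bits. It grows with the precision of the data, but it is asymptotically too small to hold a single sample. The upper bounds are attained by a strategy that we call Tree-based Reference-free Anomaly search using Prefixes (TRAP).

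Other hierarchical strategies assume known distributions [2], known thresholds on the means [3], or parametric families [4]. Universal outlier testing [5] allows both distributions to be unknown, but has neither a hierarchy nor a memory constraint.

The closest work is by Lebeda and Tětek [6]. For a *known* reference, they test at KS distance $\Delta$ with $O(\Delta^{-2})$ samples and $O(\log^4(1/\Delta))$ counters, by scanning dyadic quantile intervals of the reference. They pose the two-sample case as an open problem. The earlier approach through quantile summaries [7] stores $\Omega(1/\Delta)$ samples. Corollary 1 below solves the two-sample problem with $O(\Delta^{-2})$ samples and $\mathrm{polylog}(w/\Delta)$ words, and shows that the required number of bits must depend on $w$. Memory-limited testing in total variation, a different problem, is treated in [8].

Several tools are borrowed. The exponent $1/2$ is that of two-round communication for the greater-than function, and our hard instance adapts the random-common-prefix construction used there [9], [10]. Testing requires a version for very small advantage, which we prove with Khas'minskii's moment argument [11]. TRAP uses fingerprints [12], cells like those of box-decomposition trees [13], Levin's work investment [14], and the random walk of [15].

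## II. System Model and Problem Formulation

The $M\ge4$ processes are the leaves of a complete binary tree, and exactly one of them, the target, is anomalous. Probing a node on level $l$ returns a fresh independent sample. Its distribution is $g_l$ if the target lies below the node, and $f_l$ otherwise. Samples are words in $\{0,1\}^w$, $w\ge2$, ordered as binary numbers. Both $f_l$ and $g_l$ are unknown. As in [1], their cumulative distribution functions satisfy

$$\sup_x|F_l(x)-G_l(x)|\ge\Delta\quad\forall l,\tag{1}$$

for a known $\Delta\in(0,1/8]$.

A strategy with $S$ bits of memory has a state in $\{0,1\}^S$. The state determines whether to stop and declare a leaf, and otherwise which node to probe. The next state is an arbitrary function of the current state and the whole new sample, which is then lost. These maps may depend on the time and on a random tape that is independent of the data. Neither is charged to the memory.

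Fix $\epsilon\in(0,1/8]$. A strategy is *reliable* if it declares the target with probability at least $1-\epsilon$, for every target and all distributions satisfying (1). Let $\tau^*(S)$ be the infimum, over reliable $S$-bit strategies, of the worst-case expected number of samples. We write

$$\Lambda=\lceil\log_2(w/\Delta)\rceil\ge4,\qquad D=11\Lambda^2 .$$

The letters $c,C,C_1,C_2,\dots$ denote positive absolute constants.

## III. The Tree-Based Reference-Free Anomaly Search Using Prefixes (TRAP) Algorithm

TRAP has one parameter, a block length $1\le B\le\lceil\sqrt w\rceil$. Put $W=\lceil w/B^2\rceil$.

**The inference phase:** Given two nodes with distributions $P$ and $Q$, this phase should stay silent if $P=Q$ and raise an alarm if their KS distance is at least $\Delta$.

A *draw* is a pair $(Y,\sigma)$, where $\sigma$ is a fair sign and $Y$ is a sample from $P$ if $\sigma=1$ and from $Q$ otherwise. Let $R=(P+Q)/2$ and $\mu=(P-Q)/2$. Then $Y\sim R$, $\mathbb E[\sigma\mathbb 1_A(Y)]=\mu(A)$, and $|\mu(A)|\le R(A)$. We call $R(A)$ the *mass* of $A$.

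*1) Handles.* A *prefix* is a string $u$ of length $|u|\le w$, identified with the interval of words that begin with it. We write $u^a$ for its first $a$ bits. The *handle* of $u$ consists of $|u|$ and the fingerprint $\sum_i u_iz^i \bmod p$. Here $p=2^{\Theta(\Lambda)}$ is a prime, and $z$ is chosen uniformly modulo $p$ once per phase.

A handle takes $O(\Lambda)$ bits and recognizes the draws that lie in $u$. Such a draw also displays $u$ in full. By waiting for a draw in $v$, we can therefore compute the handle of any string obtained by truncating $v$ and then possibly flipping or appending one bit.

*2) Cells.* A *cell* is a prefix or a *ring* $(v;a,b)=v^a\setminus v^b$, where $0\le a<b\le|v|$. We call $v$ the *anchor* of the ring. A ring with $b-a=1$ is a prefix and is treated as one. Cells and their anchors are stored through handles. A cell other than a single word is *split* into parts as follows.

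- A ring is split into $(v;a,e)$ and $(v;e,b)$, where $e=\lfloor(a+b)/2\rfloor$.
- For a prefix $u$, set $v=u$, $\mathrm{lo}=|u|$ and $\mathrm{hi}=w+1$. While $\mathrm{hi}-\mathrm{lo}>1$, let $\ell=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and collect $C_1\Lambda$ draws in $u$. If at least two thirds of them share a prefix of length $\ell$, let $v$ be that prefix and set $\mathrm{lo}=\ell$. Otherwise set $\mathrm{hi}=\ell$. The final $v$ is the anchor of the split. The parts are the ring $(v;|u|,|v|)$, absent if $v=u$, and the prefixes $v0$ and $v1$ (or $v$ itself if $|v|=w$).

A ring consists of two intervals, its *halves*, which lie below and above $v^b$. The *pieces* of a split are the parts that are prefixes and the halves of the parts that are rings. They are at most four intervals, and they partition the cell.

Cutting $(a,b]$ at the multiples of $B^2$ partitions each half into at most $W$ *slices*. Each slice is a half of a ring $(v;a',b')$ with $b'-a'\le B^2$. A piece that is a prefix is a single slice. We add empty sets so that every split has exactly $4W$ slices.

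*3) Delayed comparison.* Let $t$ be a string computable from an anchor $v$, and let $a<b\le|t|$ with $b-a\le B^2$. Store the handles of the *checkpoints* $t^a,t^{a+B},t^{a+2B},\dots,t^b$.

When a draw $Y$ arrives, the checkpoints show whether $Y\in t^a\setminus t^b$. If so, they also show which block of at most $B$ bits contains its first disagreement with $t$. Store the index of that block and the bits of $Y$ in it. The next draw in $v$ displays $t$, and so reveals whether $Y$ was below or above $t^b$. This uses $O(B\Lambda)$ bits, and in particular decides membership in a slice.

*4) Trials and scans.* A *trial* with starting cell $E_0$ and budget $n$ has three stages.

- Choose $j$ uniformly in $\{0,\dots,D-1\}$. Repeat $j$ times: split the current cell, wait for a draw in it, and move to the part containing that draw.
- Split the resulting cell and choose one of its $4W$ slices uniformly. Call it $A$.
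- Evaluate $\mathbb 1_A(Y)$ on $\nu=C_3\Lambda n$ draws. Draws read while a comparison is pending are not among these $\nu$. With $Z=\sum\sigma\mathbb 1_A(Y)$ and $K=\sum\mathbb 1_A(Y)$, raise an alarm if $Z^2>C_2\Lambda K$.

The trial ends silently if it is asked to split a single word, or once it has read $C_4\Lambda^4n$ draws.

For $\rho\le1$, let

$$\iota=\frac{\Delta^2}{512D^2W\rho},\tag{2}$$

and let $N$ be the least power of two with $N\ge\max\{1,2/\iota\}$. The procedure $\mathrm{Scan}(E_0,\rho)$ runs $24N/n$ trials with budget $n$, one after another, for each $n=1,2,4,\dots,N$.

*5) Two modes.* The *basic mode* runs $\mathrm{Scan}(\{0,1\}^w,1)$. The *refined mode* takes $B=\lceil\sqrt w\rceil$ and $\rho=\Lambda^{-9}$, and has three stages.

- *Partition.* Start with $\{0,1\}^w$ as the only active cell. In each of $D$ rounds, take $C_1\Lambda/\rho$ draws. Split every active cell that is not a single word and receives at least a fraction $\rho/2$ of them. The new parts become the active cells, and the unsplit cells retire. The *final* cells are those retired or active at the end.
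- *Coarse test.* Let $t$ range over the final prefixes and over the strings $v^a,v^b$ of the final rings. For each $t$, consider the half-line of words below $t$, and its union with $t$. For all these half-lines $H$, average $\sigma\mathbb 1_H(Y)$ over the same $C_5/\Delta^2$ draws, using delayed comparison. Take these draws in batches of at most $\Lambda/\rho$. After each batch, complete all pending comparisons simultaneously. Raise an alarm if some average exceeds $\Delta/24$ in absolute value.
- *Fine test.* Run $\mathrm{Scan}(E,\rho)$ for all final cells $E$ simultaneously, on the same draws.

The refined mode ends silently if any wait in its first two stages exceeds $C_6\Lambda/\rho$ draws.

**The search phase:** To test a node, run the inference phase between it and each of two other nodes on its level. Call the node *positive* if both runs raise an alarm.

Remove the two children of the root, so that the root has four children. Attach an infinite chain below each leaf. Testing a chain vertex means testing its leaf.

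Start at the root. In each step, test all children of the current vertex and move to the first positive one. If there is none, move to the parent (the root stays in place). After $k=\lceil20\ln(M/\epsilon)\rceil$ steps, declare the current leaf, or the leaf whose chain contains the current vertex. If there is neither, declare any leaf.

## IV. Performance Analysis

*Theorem 1:* Let $M\ge4$, $w\ge2$ and $\Delta,\epsilon\in(0,1/8]$.

(a) For every $S\ge1$,

$$\tau^*(S)\ge\frac{c}{\Delta^2}\Big(1+\frac{w}{S^2}\Big)\ln\frac M\epsilon .\tag{3}$$

(b) If $S\ge C(\Lambda^2+\ln M+\ln\ln(1/\epsilon))$, the basic mode of TRAP gives

$$\tau^*(S)\le\frac{C\Lambda^{11}}{\Delta^2}\Big(1+\frac{w}{S^2}\Big)\ln\frac M\epsilon .\tag{4}$$

(c) If in addition $S\ge C\Lambda^{22}\sqrt w$, the refined mode gives

$$\tau^*(S)\le C\Big(\frac1{\Delta^2}+\Lambda^{23}\Big)\ln\frac M\epsilon .\tag{5}$$

By (3) and (5), TRAP is order-optimal jointly in $M$, $\epsilon$ and $\Delta$ under the conditions of (c), whenever $\Delta^{-2}\ge\Lambda^{23}$. By (3), no strategy achieves that order with $o(\sqrt w)$ bits.

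If the $f_l$ are known, the tester of [6] can replace our inference phase. The same order is then achieved with $O(\ln M+\ln\ln(1/\epsilon))+\mathrm{polylog}(1/\Delta)$ bits for every $w$. The dependence on $w$ is thus caused by the missing normal model.

*Corollary 1:* Consider distinguishing $P=Q$ from KS distance at least $\Delta$, with error at most $1/100$, for two unknown distributions on $\{0,1\}^w$. Parts (a)–(c) hold for this problem with the factor $\ln(M/\epsilon)$ removed and the condition in (b) replaced by $S\ge C\Lambda^2$. Moreover, $O(\Delta^{-2})$ samples and $O(w\Lambda^{23})$ bits always suffice.

*Proof of Theorem 1 and Corollary 1:* Steps 1–3 analyze the inference phase, Step 4 analyzes the search, and Steps 5 and 6 prove the lower bound.

"With high probability" (w.h.p.) means with failure probability below any prescribed power of $2^{-\Lambda}$, once the constants are large enough. An inference phase performs $2^{O(\Lambda)}$ operations, so we may take union bounds over them. We use the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality [16]: the empirical distribution function of $n$ independent samples deviates from the true one by more than $\gamma$ with probability at most $2e^{-2n\gamma^2}$.

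We may assume that fingerprints never collide. Indeed, the version of the phase that compares prefixes exactly is independent of $z$. It makes $2^{O(\Lambda)}$ comparisons, and two distinct strings of equal length collide with probability at most $w/p$. For large enough $p=2^{\Theta(\Lambda)}$, the two versions therefore agree w.h.p.

**Step 1: The cells.** Call the split of a prefix $u$ *correct* if $R(v)\ge\frac35R(u)$ and, unless $|v|=w$, both $v0$ and $v1$ have mass at most $\frac34R(u)$. Splits of rings are always called correct.

*Lemma 1:* A split of a cell of positive mass is correct w.h.p. A ring produced by correct splits has mass at most that of its anchor. After $D$ nested correct splits, a cell is a single word or has mass at most $\min\{\Delta/8,\Lambda^{-9}\}$.

*Proof:* Prefixes are intervals. By DKW, at each stage of the binary search, w.h.p. all empirical frequencies of prefixes are within $1/15$ of their conditional masses given $u$. An accepted prefix then has conditional mass at least $3/5$. At a rejected length, every prefix has conditional mass below $3/4$. The search ends with $|v|=w$ or with length $|v|+1$ rejected, so the split is correct.

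Every ring with anchor $v$ lies in $u\setminus v$, whose mass is at most $\frac25R(u)\le R(v)$.

A ring becomes a prefix within $\lceil\log_2w\rceil<\Lambda$ splits. Hence $D$ nested splits include at least $11\Lambda$ splits of prefixes. Each of these yields a single word or multiplies the mass by at most $3/4$. Finally, $(3/4)^{11\Lambda}\le2^{-9\Lambda/2}\le\min\{\Delta/8,\Lambda^{-9}\}$. ∎

**Step 2: The scan.**

*Lemma 2:* $\mathrm{Scan}(E_0,\rho)$ uses $O(\Lambda^5+\Lambda^9W\rho/\Delta^2)$ draws and $O(B\Lambda+\Lambda^2)$ bits. If $P=Q$, it is silent w.h.p. It raises an alarm with probability at least $1-e^{-6}$ if $E_0$ was produced by correct splits, $R(E_0)\le\rho$, and some $x\in E_0$ satisfies

$$|\mu(E_0\cap\{y<x\})|\ge\Delta/4.\tag{6}$$

*Proof:* There are $O(\Lambda)$ budgets, and each costs $O(\Lambda^4N)$ draws. This gives the sample bound. The memory holds one cell, $O(\Lambda)$ fingerprints for a split, one delayed comparison, and a constant number of counters.

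If $P=Q$, the signs are independent of the words, and they influence nothing but $Z$. Given everything else, $Z$ is a sum of $K$ fair signs. By Hoeffding's inequality, a trial raises an alarm with probability at most $2e^{-C_2\Lambda/2}$.

Now assume (6). Define

$$I(A)=\mu(A)^2/R(A)\le R(A),$$

with $I(A)=0$ if $R(A)=0$. For a trial run without its time limit, let $I^*=I(A)$ if it reaches the choice of $A$ with all splits correct, and $I^*=0$ otherwise. The law of $I^*$ does not depend on the budget. We first show that

$$\mathbb E[I^*]\ge\iota.\tag{7}$$

Consider the *guided* descent $E_0\supset E_1\supset\cdots$, which splits cells in the same way but always moves to the part containing $x$. Stop it at the first index $j^*$ at which the cell is a single word or has mass at most $\Delta/8$. By Lemma 1, with probability at least $1/2$ all its splits are correct and $j^*\le D$. Call this event $\mathcal G$.

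Each piece of $E_j$ outside $E_{j+1}$ is an interval that avoids $x$, so it lies entirely below or entirely above $x$. Thus $E_0\cap\{y<x\}$ is a disjoint union of $E_{j^*}\cap\{y<x\}$ and some pieces of the splits $j<j^*$. The first of these sets is empty or has mass at most $\Delta/8$.

Let $\mathcal A_j$ be the slices of split $j$, and let $s_j=\sum_{A\in\mathcal A_j}|\mu(A)|$. By (6), $\sum_{j<j^*}s_j\ge\Delta/8$. Since $\mathcal A_j$ partitions $E_j$, two applications of the Cauchy-Schwarz inequality give, on $\mathcal G$,

$$\sum_{j<j^*}R(E_j)\sum_{A\in\mathcal A_j}I(A)\ \ge\ \sum_{j<j^*}s_j^2\ \ge\ \frac{\Delta^2}{64D}.\tag{8}$$

Given the current cell, a split has the same law in the trial and in the guided descent. Given the outcomes of the splits, the first $j$ moves of the trial all follow $x$ with probability $R(E_j)/R(E_0)$. The trial selects a given $j$ and a given slice with probability $1/(4DW)$. Therefore

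$$\mathbb E[I^*]\ge\frac1{4DW\rho}\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{j<j^*}R(E_j)\sum_{A\in\mathcal A_j}I(A)\Big],$$

and (8) yields (7).

Next we show that, given $I^*\ge1/n$, a trial with budget $n$ raises an alarm with probability at least $1/2$. The selection of $A$ and of its checkpoints involves $O(\Lambda^4)$ waits for a draw in a cell or an anchor. Given the draws found by these waits, each waiting time is geometric, with mean the reciprocal of the relevant mass. Every visited cell contains $A$, so it has mass at least $I(A)\ge1/n$. Every anchor has mass at least $3/(5n)$. The selection therefore takes $O(\Lambda^4n)$ draws in conditional expectation.

During the evaluation, a draw starts a wait only if it falls in a ring whose mass is at most that of the anchor $v$. Such a wait has mean $1/R(v)$. These waits thus add at most $\nu$ draws in expectation. By Markov's inequality, the time limit is reached with probability at most $1/4$ if $C_4$ is large.

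The $\nu$ evaluated draws are independent and identically distributed, since each is selected before it is seen. By Bernstein's inequality, the bounds $K\le2\nu R(A)$ and $|Z|\ge\nu|\mu(A)|/2$ hold except with probability $3e^{-c\nu I(A)}\le1/4$. They imply $Z^2\ge C_3\Lambda K/8$, which raises the alarm if $C_3>8C_2$.

Finally, let $p_n=\mathbb P(I^*\ge1/n)$. Since $I^*\le1$,

$$I^*\le\frac1N+\sum_{n=1,2,4,\dots,N}\frac2n\,\mathbb 1\{I^*\ge1/n\}.$$

Taking expectations and using (7) and $\iota\ge2/N$, we obtain $\sum_np_n/n\ge1/(2N)$. The trials are independent. All of them are silent with probability at most

$$\exp\Big(-\sum_n\frac{24N}{n}\cdot\frac{p_n}{2}\Big)\le e^{-6}.\qquad∎$$

**Step 3: The sample complexity of the inference phase.** If the KS distance is at least $\Delta$, some word $x$ satisfies

$$|\mu(\{y<x\})|\ge\Delta/2.\tag{9}$$

For the basic mode, take $B=\min\{\lceil\sqrt w\rceil,\lfloor cS/\Lambda\rfloor\}$, so that $W=O(1+\Lambda^2w/S^2)$. By Lemma 2, when $S\ge C\Lambda^2$ this mode fits in $S/2$ bits and errs with probability at most $1/100$. It uses $O(\Lambda^{11}\Delta^{-2}(1+w/S^2))$ samples.

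Now consider the refined mode, where $W=1$. By Chernoff bounds and Lemma 1, the following hold w.h.p.:

- All splits are correct, and every split cell has mass at least $\rho/4$.
- Every final cell is a single word or has mass at most $\rho$.
- Every anchor has mass at least $3\rho/20$, and no wait exceeds its limit.

Each round splits at most $2/\rho$ cells, so there are $O(D/\rho)=O(\Lambda^{11})$ final cells. A split needs $O(\Lambda^2)$ waits of $O(\Lambda/\rho)$ draws. The partition therefore takes $O(\Lambda^{23})$ draws.

The coarse test takes $O(\Delta^{-2}+\Lambda^{10})$ draws, because the wait after a full batch is at most a constant times its length. Each string $t$ is computable from the anchor of the split that created its cell. At most $O(\Lambda^{10}\cdot\Lambda^{11})$ comparisons are pending at once, and each needs $O(B+\Lambda)$ bits. Including the checkpoints, the memory is $O(\Lambda^{22}\sqrt w)$ bits. By Lemma 2, the simultaneous scans fit in this memory and take $O(\Delta^{-2}+\Lambda^5)$ draws.

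Order the pairs $(\sigma,Y)$ lexicographically. For a half-line $H$, the sets $\{\sigma=\pm1,\ Y\in H\}$ are intervals in this order. By DKW, with probability at least $0.999$, every average in the coarse test is within $\Delta/25$ of $\mu(H)$. If $P=Q$, the coarse test is then silent, and so are all scans w.h.p.

Under (9), let $E$ be the final cell containing $x$. There are two cases.

- If $|\mu(E\cap\{y<x\})|\ge\Delta/4$, then $E$ is not a single word. Its mass is at most $\rho$, and Lemma 2 applies to its scan.
- Otherwise, $|\mu(\{y<x\}\setminus E)|>\Delta/4$. If $E$ is a prefix, the set $\{y<x\}\setminus E$ consists of the words below $E$. If $E=(v;a,b)$, it consists of the words below $v^a$, possibly together with $v^b$. Its indicator is thus a signed sum of at most three tested half-lines. One of them has $|\mu(H)|>\Delta/12$, and the coarse test raises an alarm.

The refined mode therefore errs with probability at most $1/100$ and uses $O(\Delta^{-2}+\Lambda^{23})$ samples.

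This proves the upper bounds (b) and (c) in Corollary 1. For its last sentence, use the refined mode if $\Delta^{-2}\ge\Lambda^{23}$. Otherwise, store $O(\Delta^{-2})$ samples and compare the two empirical distribution functions.

**Step 4: The sample complexity of TRAP.** An anomalous node differs from both of its reference nodes. A normal node has the same distribution as at least one of them. A node test therefore errs with probability at most $0.02$. Given the past, a step contains an erroneous test with probability at most $0.08$.

Let $\xi$ be the vertex $k+1$ steps below the target on its chain. An error-free step reduces the distance to $\xi$ by one, and any other step increases it by at most one. By the Azuma-Hoeffding inequality, more than $k/4$ steps contain errors with probability at most $e^{-2(0.17)^2k}\le\epsilon$.

Otherwise, the final distance to $\xi$ is at most $\log_2M+k+1-k/2\le k+1$. The walk is then at the target or on its chain. It runs at most $8k$ inference phases and needs $O(\ln M+\ln k)$ additional bits. With Step 3, this proves (4) and (5).

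**Step 5: The information retained from one sample.** Read a word as $d=\lfloor w/2\rfloor$ digits in $\{0,1,2,3\}$, with the last bit set to zero if $w$ is odd. For a digit string $x$, generate $Y$ as follows. Choose $i$ uniformly in $\{1,\dots,d\}$, and choose a sign $\theta$. Set

$$Y_{<i}=x_{<i},\qquad Y_i=x_i+\theta\pmod 4,$$

and choose the remaining digits uniformly. Let $f_x$ be the law of $Y$ when $\theta$ is fair. Let $g_x$ be its law when $\mathbb P(\theta=1)=(1+\beta)/2$, where $\beta=4\Delta\le1/2$.

If $x_i\in\{1,2\}$, then $Y<x$ exactly when $\theta=-1$. If $x_i\in\{0,3\}$, the event $Y<x$ does not depend on $\theta$. Call $x$ *typical* if at least half of its digits lie in $\{1,2\}$. A uniform $x$ is typical with probability at least $1/2$. For typical $x$,

$$f_x(Y<x)-g_x(Y<x)\ge\beta/4=\Delta,$$

so the pair $(f_x,g_x)$ satisfies (1).

*Lemma 3:* Let $\Phi$ be a family of at most $2^S$ maps from words to $\{0,1\}^S$. For $\varphi\in\Phi$, consider the laws of $\varphi(Y)$ under $f_x$ and under $g_x$. Let $\kappa(x)$ be the largest Kullback-Leibler (KL) divergence between them, over $\varphi\in\Phi$ and both orders. For uniform $x$,

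$$\mathbb E[\kappa(x)]\le\bar\kappa:=\min\{2\beta^2,\ 32\beta^2S^2/d\}.$$

*Proof:* Fix $\varphi$. For a digit string $u$, let $\pi_u$ be the law of $\varphi(Y)$ when $Y$ is a uniform extension of $u$. With $\mathsf H$ denoting entropy in nats, put

$$J(u)=\frac14\sum_{e=0}^3\mathrm{KL}(\pi_{ue}\|\pi_u)=\mathsf H(\pi_u)-\frac14\sum_{e=0}^3\mathsf H(\pi_{ue}).\tag{10}$$

Condition on $i$. Let $u=x_{<i}$, and let $\pi_\pm$ correspond to appending the digit $x_i\pm1$ to $u$. The two conditional laws of $\varphi(Y)$ are

$$\bar\pi=\frac{\pi_++\pi_-}2\qquad\text{and}\qquad\bar\pi+\frac\beta2(\pi_+-\pi_-)\ge\frac{\bar\pi}2 .$$

Since KL is at most $\chi^2$, their divergence in either order is at most $\beta^2V_i$, where

$$V_i=\sum_s\frac{(\pi_+(s)-\pi_-(s))^2}{\pi_+(s)+\pi_-(s)}\le2 .$$

Write $h^2(\pi,\pi')=\sum_s(\sqrt{\pi(s)}-\sqrt{\pi'(s)})^2$, which is at most $\mathrm{KL}(\pi\|\pi')$. Then

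$$V_i\le2h^2(\pi_+,\pi_-)\le4h^2(\pi_+,\pi_u)+4h^2(\pi_-,\pi_u)\le16J(u).$$

Let $T_\varphi(x)=\sum_{i=1}^dJ(x_{<i})$. The convexity of KL gives

$$\kappa(x)\le\min\Big\{2\beta^2,\ \frac{16\beta^2}{d}\max_{\varphi\in\Phi}T_\varphi(x)\Big\}.\tag{11}$$

It remains to bound the maximum. For uniform $x$, the increments (10) telescope in conditional expectation. Hence, for every $i$,

$$\mathbb E\Big[\sum_{i'\ge i}J(x_{<i'})\ \Big|\ x_{<i}\Big]=\mathsf H(\pi_{x_{<i}})\le S\ln2 .\tag{12}$$

For every integer $r\ge1$,

$$T_\varphi^r\le r!\sum_{i_1\le\dots\le i_r}J(x_{<i_1})\cdots J(x_{<i_r}).$$

Apply (12) to the sums over $i_r,i_{r-1},\dots,i_1$ in turn. This gives $\mathbb E[T_\varphi^r]\le r!(S\ln2)^r$, and so $\mathbb E\exp(T_\varphi/(2S\ln2))\le2$. Summing over $\Phi$ and using Jensen's inequality,

$$\mathbb E\max_{\varphi\in\Phi}T_\varphi\le2S\ln2\cdot\ln(2^{S+1})\le2S^2 .$$

Substituting this into (11) completes the proof. ∎

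One factor of $S$ accounts for what the state records about the new sample. The other accounts for what the state already knew about $x$.

**Step 6: The lower bound on the sample complexity.** Take a reliable strategy with worst-case expected sample size $T$, and let $n=\lfloor8T\rfloor$. Make its stopped states absorbing. At each time $t$ and for each value of the tape, its transitions form a family $\Phi$ as in Lemma 3, with one map per state. Let $\kappa_t(x)$ be the corresponding $\kappa(x)$, averaged over the tape.

By Lemma 3, $\sum_{t\le n}\kappa_t(x)$ has mean at most $n\bar\kappa$. Hence some typical $x$ has $\sum_{t\le n}\kappa_t(x)\le2n\bar\kappa$. Use this pair $(f_x,g_x)$ on every level.

Let $\mathbb P_m$ be the law of the tape and the first $n$ transitions when leaf $m$ is the target. Every sample comes from $f_x$ or $g_x$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_m\|\mathbb P_{m'})\le2n\bar\kappa\quad\text{for all }m,m'.\tag{13}$$

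Let $\mathcal E_m$ be the event that $m$ is declared within $n$ samples. Reliability and Markov's inequality give $\mathbb P_m(\mathcal E_m)\ge3/4$. Fix $m'$. Since the events $\mathcal E_m$ are disjoint, some $m\ne m'$ satisfies

$$\mathbb P_{m'}(\mathcal E_m)\le q:=\frac{\epsilon}{M-1}\le\frac1{24}.$$

By the data-processing inequality,

$$\mathrm{KL}(\mathbb P_m\|\mathbb P_{m'})\ge\frac34\ln\frac1q-\ln2\ge\frac12\ln\frac1q\ge\frac14\ln\frac M\epsilon .\tag{14}$$

Combining (13) and (14), we get $T\ge\ln(M/\epsilon)/(64\bar\kappa)$. Since $\beta=4\Delta$ and $d\ge w/3$, this is (3).

For Corollary 1, compare $(P,Q)=(f_x,g_x)$ with $(f_x,f_x)$ in the same way. Use the event that an alarm is raised within $n$ samples, with $q=1/100$. □

## V. Conclusion

We determined the trade-off between samples and memory in hierarchical KS search with unknown normal and anomalous distributions. It is tight up to a factor polylogarithmic in $w/\Delta$, above the memory floor of Theorem 1(b). The memory needed for order-optimal search, and for order-optimal two-sample KS testing, scales as the square root of the word length, subject to the logarithmic terms and conditions of Theorem 1. These are asymptotic results: the powers of $\Lambda$ were not optimized, and we make no claim about performance at common word lengths. The exact logarithmic factors remain open.
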